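# Token Based User Association with Unequal Holding Costs: An Approximation Factor Independent of Load and Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the association of users with millimeter wave base stations (mBSs) in the mini-slot model of Nalavade, Kasbekar and Borkar, in which the size of a user's file is revealed after association. Each mBS may have its own service rate and its own convex holding cost, subject to a doubling condition, and the load may take any value below capacity. We show that an explicit family of polyhedra describes the achievable mean queue lengths up to a constant factor in every coordinate. From it we construct a token based policy whose average cost is within a constant factor of the optimum. For linear costs, the policy is computed in polynomial time. The factor depends only on the doubling constant, the ratio of the maximum to the mean file size, and the probability, assumed positive, that a slot has no arrival. It does not depend on the number of mBSs, their rates, their cost weights, or the load. We also prove that no strictly increasing index computed from the arrival law and the parameters of a single mBS has such a guarantee, even with three mBSs at load 2/3.

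## I. Introduction

A user entering a dense millimeter wave (mmWave) network is typically within range of many base stations (mBSs) and has to be attached to one of them at once. Nalavade, Kasbekar and Borkar [1] model this decision as the routing of files to parallel queues with different service rates and different holding costs. They propose a policy based on the Whittle index [2] and compare it by simulation with five heuristics. Their analysis assumes that even the slowest mBS could carry all the traffic, and it does not compare the policy with an optimal one. Two basic questions remain: how small can the cost be, and can a policy that comes close be computed?

Unequal holding costs are the main obstacle. One would like to keep the backlog at cheap mBSs. But packets cannot be moved, so an expensive mBS needs a stock of packets to stay busy. Moreover, every set of mBSs whose capacity is close to the arrival rate can act as a heavily loaded system of its own. A network may contain many such sets, operating on different time scales.

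In this paper, we answer both questions up to a constant factor. The factor depends on a traffic parameter $\kappa$, which is the larger of the ratio of maximum to mean file size and the reciprocal of the probability that a slot has no arrival. For nonlinear costs it also depends on an exponent $k$ such that every cost function satisfies $h(2y)\le 2^kh(y)$. It depends on nothing else. As in [1], policies act before seeing the file size. Our results are as follows.

1. An explicit optimization problem gives the optimal cost up to this factor, and its solution yields a *token policy* with the same guarantee (Theorem 3). For linear costs, it reduces to polynomially many linear programs.
2. The guarantee holds at every mBS simultaneously. For each stable policy, there is a token policy that is worse by at most this factor at every mBS and for every convex doubling cost (Theorem 3).
3. Every strictly increasing index that uses only the arrival law and the parameters of its own mBS has an unbounded approximation ratio (Theorem 4). Whittle's construction uses only this information.

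The constants in our proofs are large and we have not optimized them. The contribution is that they are uniform over all networks and loads.

Section II reviews earlier work and Section III states the problem. Sections IV and V derive the lower bound. Section VI defines the policy, Section VII establishes its structural properties, and Section VIII proves the guarantee. Section IX treats computation, Section X treats index policies, and Section XI concludes.

## II. Related Work

We begin with index policies. Whittle's relaxation has been applied to routing with general delay costs [3], to processor sharing [4], and to user association [5]; see [6] for a survey. The asymptotic optimality theorem of [7] concerns systems in which a fixed fraction of many arms is activated, whereas exactly one mBS is selected here. Constant factor algorithms are known for other classes of restless bandits [8]. The non-existence of an exactly optimal index is shown in [9] for bandits with switching costs and in [10] for service recommendation. Theorem 4 rules out every bounded ratio for local indices in our problem.

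We next turn to routing. Joining the shortest queue is optimal for identical exponential servers [11]. For unequal servers, [12] obtains a lower bound by letting each server select its share of the arrivals separately, and derives overflow policies from it. Heavy traffic results for a fixed network appear in [13]–[16], and the role of safety stocks is known from [13]–[15]. Delay bounds for many heterogeneous servers are given in [17]. However, none of these works gives an approximation factor that is uniform in the number of servers, their rates, their holding costs and the load. We know of no earlier result of this kind, even for single-packet files.

Several of our tools are borrowed. Describing achievable performance by linear constraints goes back to [18], [19], and exponential test functions are used in [20], [21]. Servers request work by tokens in [22], [23], and routing follows the service history in the service-chasing policy of [24]. Our account balances resemble the counters of deficit round robin [25]. Maximal inequalities for pooled renewal processes give bounds for central queues that are uniform in the number of servers in [26].

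The closest work is [1], from which we take the model and the objective. We do not use its indexability results, and we replace its assumption on the slowest mBS by the condition that total capacity exceeds the arrival rate.

## III. System Model and Problem Formulation

There are $K$ mBSs with unlimited buffers. Each slot $n=0,1,\dots$ has $L$ mini-slots. In each mini-slot, mBS $i$ has a *transmission opportunity* with probability $r_i\in(0,1)$, which removes one packet if one is present. The number $D^i_n$ of opportunities in slot $n$ is therefore binomial with mean $s_i=Lr_i$.

At the end of slot $n$, a user arrives with $A_n$ packets, where $\Pr(A_n=j)=p_j$ for $0\le j\le M$ and $A_n=0$ means no arrival. All arrivals and opportunities are independent. If $u_n$ is the selected mBS, then

$$X^i_{n+1}=(X^i_n-D^i_n)^++\mathbf 1\{u_n=i\}A_n,\qquad X^i_0=0. \tag{1}$$

A *policy* chooses $u_n$ using the arrivals and opportunities of earlier slots and private randomization.

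Assume $0<p_0<1$ and put $q=1-p_0$. Let $S$ have the law of $A_n$ given $A_n\ge1$, and let $m=ES$ and $\alpha=qm$. We assume that the load $\rho=\alpha/\sum_i s_i$ is less than $1$, and define

$$\kappa=\max\{M/m,\ 1/p_0\}.$$

For $k\ge1$, let $\mathcal C_k$ be the set of convex functions $h:[0,\infty)\to[0,\infty)$ with $h(0)=0<h(1)$ and $h(2y)\le2^kh(y)$ for all $y$. These functions are increasing and satisfy

$$h(cy)\le(2c)^kh(y)\qquad(c\ge1). \tag{2}$$

Given $h_1,\dots,h_K\in\mathcal C_k$, the objective is to minimize

$$J(\pi)=\limsup_{N\to\infty}\frac1N\sum_{n<N}\sum_{i=1}^K Eh_i(X^i_n)$$

over policies $\pi$. Let $J^*$ be the infimum. The problem of [1] is the case $h_i(y)=C_iy$, for which $k=1$. We also put $J_i(\pi,h)=\limsup_N N^{-1}\sum_{n<N}Eh(X^i_n)$. A policy is *stable* if this is finite for $h(y)=y$ and every $i$. Every policy of finite cost is stable.

We write $y\lesssim z$ if $y\le cz$, where $c$ depends only on $\kappa$ and, in statements involving a cost function, on $k$. For a set $B$ of mBSs, $s(B)=\sum_{i\in B}s_i$, and similarly for other vectors. For a sequence $(Y_n)$ and an interval of slots $I=[t,n]$, we write $Y(I)=Y[t,n]=Y_t+\dots+Y_n$. Empty sums are zero.

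**Remark 1.** All arrival laws simulated in [1] have $\kappa\le10/3$. For single-packet files with $q\le1/2$, we have $\kappa\le2$, so our constants for linear costs are absolute.

## IV. Stationary Analysis

Let $(X,u)$ be a random element of $\mathbb Z_+^K\times\{1,\dots,K\}$ with all $EX^i$ finite. Let $(D,A)$ be the opportunities and arrival of an independent slot, and put

$$V^i=(X^i-D^i)^+,\qquad \hat X^i=V^i+\mathbf 1\{u=i\}A.$$

We call $(X,u)$ a *stationary pair* if $\hat X$ has the law of $X$. In that case $f(\hat X)-f(X)$ has mean zero whenever it is integrable, by truncating $f$ and using dominated convergence.

**Lemma 1.** *For every stable policy $\pi$, there is a stationary pair with $Eh(X^i)\le J_i(\pi,h)$ for all $i$ and $h$, and with $\sum_iEh_i(X^i)\le J(\pi)$.*

*Proof.* The averages over $n<N$ of the laws of $(X_n,u_n)$ are tight. Under the $N$th average, the laws of $X$ and $\hat X$ differ by at most $1/N$ in total variation. Take a subsequential limit and apply Fatou's lemma. ∎

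Fix a stationary pair and let $a_i=\alpha\Pr(u=i)$. The number of unused opportunities, $U^i=(D^i-X^i)^+$, has mean $s_i-a_i$, because $E\hat X^i=EX^i$.

**Lemma 2.** *For $h\in\mathcal C_k$, we have $Eh(X^i)\ge2^{-k-1}(a_i+ma_i/s_i)\,h(m)/m$.*

*Proof.* A file joins mBS $i$ with probability $a_i/m$, and then $\hat X^i\ge A$. Jensen's inequality gives $Eh(X^i)\ge a_ih(m)/m$.

Next, we may assume that $Eh(X^i)<\infty$. With $F(y)=\int_0^yh$,

$$F(X^i)-F(V^i)\le D^ih(X^i),\qquad F(\hat X^i)-F(V^i)\ge\mathbf 1\{u=i\}F(A).$$

The two left sides are integrable by (2), so they have the same mean. Hence

$$s_iEh(X^i)\ge(a_i/m)F(m)\ge a_ih(m/2)\ge2^{-k}a_ih(m).$$

Average the two lower bounds on $Eh(X^i)$. ∎

The next lemma shows that a set of mBSs that rarely idles must hold many packets.

**Lemma 3.** *Let $B$ be nonempty, $s=s(B)$ and $\iota=s(B)-a(B)$.*

*(i) For $\theta=\ln(1+2\kappa q/s)$, we have $Ee^{-\theta X(B)}\le2\iota/s$.*

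*(ii) If $0<\delta\le1/(9\kappa^2)$ and $s\ge(1-\delta)\alpha$, then for $\theta=9\kappa\delta/m$ we have $Ee^{-\theta X(B)}\le\iota/(\delta\alpha)$.*

*Proof.* Let $\Gamma=Ee^{-\theta X(B)}$ and let $Y=D(B)-U(B)$ be the number of departures from $B$. Since $\hat X(B)\le X(B)-Y+A$ and $D$ is independent of $X$,

$$\Gamma\ge Ee^{-\theta A}\cdot E[e^{-\theta X(B)}e^{\theta Y}],\qquad E[e^{-\theta X(B)}Y]\ge s\Gamma-\iota. \tag{3}$$

For (i), let $z=e^\theta-1=2\kappa q/s$. As $Y$ is a non-negative integer, $e^{\theta Y}\ge1+zY$. Also $1/Ee^{-\theta A}\le1/p_0\le1+zs/2$. Thus (3) gives $(1+zs/2)\Gamma\ge\Gamma+z(s\Gamma-\iota)$, which is (i).

For (ii), insert $e^{\theta Y}\ge e^{\theta s}(1+\theta(Y-s))$ into (3). This gives $(1-1/\phi)\Gamma\le\theta\iota$, where $\phi=Ee^{\theta(s-A)}$. We have $\theta M\le1$ and $\operatorname{Var}A\ge p_0\alpha m\ge\alpha m/\kappa$. Apply the inequality $e^y\ge1+y+y^2/3$, valid for $y\ge-1$, to $y=\theta((1-\delta)\alpha-A)$. We obtain

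$$\phi\ge1-\theta\delta\alpha+\theta^2\alpha m/(3\kappa)=1+2\theta\delta\alpha.$$

Since $\theta\delta\alpha\le1/2$, it follows that $1-1/\phi\ge\theta\delta\alpha$. ∎

## V. Linear Programming Relaxation

For an integer $G\ge0$, put

$$\ell_i=\frac1{\ln(1+q/s_i)},\qquad w_g=\frac{4^g(G-g+2)}q\quad(1\le g\le G).$$

Write $d_i=\min\{a_i,s_i-a_i\}$. Let $\mathcal P_G$ be the polyhedron of all $(a,x)\in\mathbb R_+^{2K}$ such that, for all $i$ and $1\le g\le G$,

$$\sum_ia_i=\alpha,\qquad a_i\le s_i,\qquad\sum_id_i\ge\alpha2^{-G-2}, \tag{P1}$$

$$x_i\ge a_i+ma_i/s_i, \tag{P2}$$

$$x_i\ge\ell_i\,g\,\bigl(1-2^g(1-a_i/s_i)\bigr), \tag{P3}$$

$$\sum_i\min\{a_i,\ x_i/w_g\}\ge\alpha2^{-g}. \tag{P4}$$

Here $a_i$ represents throughput and $x_i$ represents mean backlog. Constraint (P2) accounts for files in service and (P3) for a logarithmic safety stock. Constraint (P4) couples the mBSs: at each scale $g$, a fraction $2^{-g}$ of the traffic must be allowed a delay of about $w_g$ slots.

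Call mBS $i$ *heavy* if $a_i>s_i/2$ and *light* otherwise. Let $\mathcal H$ and $\mathcal L$ be the two sets. A heavy mBS has $s_i<2\alpha$, so

$$\ell_i\le1+s_i/q\le3m\qquad(i\in\mathcal H). \tag{4}$$

If $G$ is the least non-negative integer for which (P1) holds and $G\ge1$, then

$$a(\mathcal L)+\sum_{i\in\mathcal H}(s_i-a_i)=\sum_id_i<\alpha2^{-G-1}. \tag{5}$$

For $h\in\mathcal C_k$, let $\tilde h(y)=\max\{h(y),\,yh(m)/m\}$. This convex function is linear on $[0,m]$ and equals $h$ on $[m,\infty)$. For linear costs, $\tilde h=h$.

**Theorem 1.** *For every stationary pair, there are $G$ and $(a,x)\in\mathcal P_G$ such that $\tilde h(x_i)\lesssim Eh(X^i)$ for all $i$ and all $h\in\mathcal C_k$.*

*Proof.* Take $a_i=\alpha\Pr(u=i)$. Lemma 3(i) gives $a_i<s_i$, so (P1) holds for some $G$. Take the least one. Put $x_i=a_i+ma_i/s_i$ for light $i$. For heavy $i$, put $x_i=cEX^i$, where $c\ge8$ is a sufficiently large constant depending on $\kappa$. Lemma 2 with $h(y)=y$ gives (P2), and also $EX^i\ge m/8$ for heavy $i$.

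The right side of (P3) is positive only if $1-a_i/s_i<2^{-g}$, in which case $i$ is heavy. Apply Lemma 3(i) to $B=\{i\}$, where $\theta\le2\kappa/\ell_i$. Jensen's inequality gives $EX^i\ge\ell_i(g-1)\ln2/(2\kappa)$. By (4), we also have $\ell_i\le24EX^i$. Hence (P3) holds for large $c$.

Suppose that (P4) fails at $g$, and let $B=\{i\in\mathcal H:x_i<a_iw_g\}$. Then $a(\mathcal H\setminus B)<\alpha2^{-g}$ and

$$cEX(B)<\alpha2^{-g}w_g=m2^g(G-g+2). \tag{6}$$

By (5), we have $\iota<\alpha2^{-G-1}$ and $s(B)\ge a(B)>(1-\tfrac32 2^{-g})\alpha\ge\alpha/4$.

*Case I: $2^g\ge18\kappa^2$.* Lemma 3(ii) with $\delta=2^{1-g}$ gives $Ee^{-\theta X(B)}\le2^{g-G-2}$. Hence $EX(B)\ge m2^g(G-g+2)\ln2/(18\kappa)$.

*Case II: $2^g<18\kappa^2$.* In Lemma 3(i), we have $\theta\le8\kappa/m$ and $2\iota/s\le2^{2-G}$. Hence $EX(B)\ge m(G-2)\ln2/(8\kappa)$. Also $EX(B)\ge m/8$, since $B$ is nonempty. Thus $EX(B)\gtrsim m(G+1)\gtrsim m2^g(G-g+2)$.

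Both cases contradict (6) for large $c$, so $(a,x)\in\mathcal P_G$.

For heavy $i$, we have $x_i\ge m$, and so $\tilde h(x_i)\le(2c)^kEh(X^i)$ by (2) and Jensen's inequality. For light $i$, we have $x_i\le2m$, and so $\tilde h(x_i)\le2^{k-1}x_ih(m)/m\le4^kEh(X^i)$ by Lemma 2. ∎

## VI. Token Based Policy

Fix $(a,x)\in\mathcal P_G$. Lowering $G$ preserves (P2)–(P4), so we take $G$ to be the least value for which (P1) holds.

If $G=0$, the policy selects mBS $i$ independently in each slot with probability $a_i'/\alpha$, where $a'_i=\alpha(a_i+d_i)/(\alpha+\sum_jd_j)$. By (P1),

$$a'_i\le2a_i,\qquad a_i'\le\tfrac45s_i. \tag{7}$$

Now let $G\ge1$. A light mBS is fed at random at rate $a'_i=\frac32a_i$, which also satisfies (7). By (5), the remaining rate $\alpha'=\alpha-\frac32a(\mathcal L)$ is at least $\frac58\alpha$. Heavy mBSs request this traffic by issuing tokens, at rates given by the next lemma. Put

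$$\nu=\alpha2^{-G-9},\qquad\varepsilon_i=d_i/4+2^{-G-6}a_i.$$

**Lemma 4.** *There are rates $\tau_{ig}\ge0$, for $i\in\mathcal H$ and $0\le g\le G$, such that:*

*(a) $\sum_i\tau_{ig}=\alpha2^{-g-9}$ for $g\ge1$, and $\sum_i\sum_{g\ge0}\tau_{ig}=\alpha'-\nu$.*

*(b) $\sum_{g\ge1}w_g\tau_{ig}\le x_i$, and at most $16x_i/m$ of $\tau_{i1},\dots,\tau_{iG}$ are positive.*

*(c) The spare rate $\lambda_i=s_i-\sum_{g\ge0}\tau_{ig}$ satisfies*

$$\lambda_i/2\ge\varepsilon_i+\sum_{g\ge1}4^{g-G}\tau_{ig}+4\tau_{iG}.$$

*Proof.* Let $f_g=\alpha2^{-g-2}w_g=m2^{g-2}(G-g+2)$. Then $f_g\ge m$ and $f_{g+1}\ge\frac43f_g$. By (P4) and (5), $\sum_{i\in\mathcal H}\min\{a_i,x_i/w_g\}\ge\alpha2^{-g-1}$. So each $g\ge1$ satisfies at least one of

$$\text{(I)}\ \sum_{i\in\mathcal H:\ x_i/a_i\ge w_g}a_i\ge\alpha2^{-g-2},\qquad\qquad\text{(II)}\ \sum_{i\in\mathcal H:\ x_i/a_i<w_g}x_i\ge f_g.$$

Assign each $g$ one type that it satisfies.

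For type I, place the heavy mBSs on $[0,\infty)$ as consecutive intervals of lengths $a_i$, in decreasing order of $x_i/a_i$. Let $y_{ig}$ be the length of the overlap of interval $i$ with the window $[\frac34\alpha2^{-g-2},\alpha2^{-g-2}]$. These windows are disjoint, and $y_{ig}>0$ implies $w_g\le x_i/a_i$. Summing over type I therefore gives $\sum_gy_{ig}\le a_i$ and $\sum_gw_gy_{ig}\le x_i$.

For type II, use intervals of lengths $x_i$, in increasing order of $x_i/a_i$. Let $w_gy_{ig}$ be the length of the overlap of interval $i$ with $[\frac34f_g,f_g]$. These windows have disjoint interiors, and $y_{ig}>0$ implies $w_g>x_i/a_i$. The same two bounds follow for type II.

In both cases $\sum_iy_{ig}=\alpha2^{-g-4}$. Set $\tau_{ig}=y_{ig}/32$ for $g\ge1$. Then the first parts of (a) and (b) hold, and $\sum_{g\ge1}\tau_{ig}\le a_i/16$.

The two intervals of mBS $i$ overlap at most four windows without containing them. Each window that they contain has $w_gy_{ig}=f_g/4\ge m/4$, so there are at most $8x_i/m$ of these. Since $x_i\ge m/2$ by (P2), this proves (b).

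Let $b_i$ be twice the right side of the inequality in (c). Then

$$b_i+\sum_{g\ge1}\tau_{ig}\le\frac{d_i}2+\frac{a_i}{64}+\frac{11a_i}{16}\le s_i.$$

Moreover, $\sum_{i\in\mathcal H}(s_i-d_i/2)=\alpha'+\frac12\sum_{j=1}^Kd_j\ge\alpha'+64\nu$ by (P1). Hence

$$\sum_{i\in\mathcal H}(s_i-b_i)\ge\alpha'+64\nu-16\nu-4\nu-8\nu>\alpha'-\nu.$$

On the other hand, $\sum_i\sum_{g\ge1}\tau_{ig}\le\alpha2^{-9}\le\alpha'-\nu$. So we can choose $\tau_{i0}\in[0,\ s_i-b_i-\sum_{g\ge1}\tau_{ig}]$ to make the total rate exactly $\alpha'-\nu$. This gives (a) and (c). ∎

Each heavy mBS $i$ has an *account* $(i,0)$, and an account $(i,g)$ for each $g\ge1$ with $\tau_{ig}>0$. We call $g$ the *class* of the account. An account is *in debt* if its balance is negative. The initial balances are independent, and equal $j$ with probability $\Pr(S>j)/m$ for $0\le j<M$. Slot $n$ is handled in three steps.

1. **Marking.** Each of the $D^i_{n-1}$ opportunities of a heavy mBS $i$, used or not, independently receives mark $g$ with probability $\tau_{ig}/s_i$, and otherwise no mark. Each marked opportunity becomes a token issued at the start of slot $n$. Here $D^i_{-1}$ is an independent dummy draw.
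2. **Charging.** A token with mark $0$ is charged to $(i,0)$. For a mark $g\ge1$, time is cut into frames of $\lceil M/\tau_{ig}\rceil$ slots. The first $5M$ tokens of mBS $i$ with that mark in a frame are charged to $(i,g)$. The others are *urgent* and are charged to $(i,0)$. Each charge lowers the balance by one.
3. **Association.** Each light mBS $i$ is selected with probability $a'_i/\alpha$. With the remaining probability $\alpha'/\alpha$, we take an account in debt of the lowest class, breaking ties in a fixed order. Its mBS is selected and the account is credited with $A_n$. If no account is in debt, mBS $i$ is selected with probability $\tau_{iG}/\nu$, nothing is credited, and the packets are said to *overflow*.

Unmarked opportunities request no new packets, so they slowly drain the stock of an mBS. The urgent rule protects an mBS that has had an unusually fast run of service.

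**Remark 2.** Unused opportunities need not be observable. The controller can sample $D^i_{n-1}$ from its conditional law given the backlog and the observed departures, which leaves the law of the system unchanged.

## VII. Structural Properties of the Policy

We first treat the mBSs that are fed at random.

**Lemma 5.** *Suppose that mBS $i$ is selected independently in each slot with probability $a'/\alpha$, where $a'\le\frac45s_i$. Then, for $\theta=1/(20M)$ and all $n$,*

$$Ee^{\theta X^i_n}-1\lesssim a'/s_i+a'/m.$$

*Proof.* Let $V_n=(X^i_n-D^i_n)^+$ and $v_n=Ee^{\theta V_n}$. As $V_n$ is a reflected random walk started at zero, $v_n$ is non-decreasing. The input of one slot gives $Ee^{\theta X^i_{n+1}}\le(1+1.05\theta a')v_n$.

A mini-slot that starts with $y$ packets lowers $e^{\theta y}$ in expectation by at least $0.95\theta r_i(e^{\theta y}-1)$. During slot $n+1$ we have $y\ge V_{n+1}$, so

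$$0.95\theta s_i(v_{n+1}-1)\le Ee^{\theta X^i_{n+1}}-v_{n+1}\le1.05\theta a'v_{n+1}.$$

Thus $v_{n+1}-1\le10a'/s_i$, and the claim follows. ∎

For the heavy mBSs we use

$$\|Y\|=\inf\{c>0:Ee^{Y^+/c}\le2\},$$

which is monotone, subadditive and positively homogeneous. By Jensen's inequality, $Ee^{Y/\xi}\le b$ implies $\|Y\|\le\xi\log_2(2+b)$. Bounding a maximum of exponentials by their sum, we see that if $\|Y_j\|\le\xi$ for all $j\ge0$, then

$$\Big\|\max_{j<N}Y_j\Big\|\lesssim\xi\ln(1+N),\qquad\Big\|\sup_{j\ge0}(Y_j-j\delta)\Big\|\lesssim\xi\ln(2+\xi/\delta)\quad(\delta>0). \tag{8}$$

We also use *Kingman's bound* [20]. If the $Y_j$ are independent and $Ee^{Y_j/\xi}\le1$, their largest partial sum exceeds $y\ge0$ with probability at most $e^{-y/\xi}$. Its norm is therefore at most $2\xi$.

The token processes do not have independent increments, so we need the following bound, which is proved by dyadic chaining.

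**Lemma 6.** *Let $\Delta_0,\Delta_1,\dots$ be random variables that are either all at most $\alpha$ or all at least $-\alpha$. Suppose that $\ln Ee^{\theta\Delta(I)}\le5M\alpha\theta^2|I|$ for every interval $I$ and $0\le\theta\le1/(3M)$. Then, for all $n$ and $0<\gamma\le1$,*

$$H=\max_{0\le t\le t'\le n}\bigl(\Delta[t,t']-\gamma\alpha(n-t)\bigr)^+$$

*satisfies $\|H\|\lesssim M/\gamma$.*

*Proof.* Put $\Delta_j=0$ for $j<0$. Going backwards from slot $n$, cut time into cells $0,1,\dots$ of $\lceil M/\alpha\rceil$ slots, and note that $M\le\alpha\lceil M/\alpha\rceil\le2M$. For a run $I$ of $|I|$ consecutive cells, let $\xi(I)$ be the sum of $\Delta_j/M$ over its slots. Then

$$\ln Ee^{\vartheta\xi(I)}\le10\vartheta^2|I|\qquad(0\le\vartheta\le1/3).$$

Taking $\vartheta=1/(4\sqrt{|I|})$ gives $\|\xi(I)\|\lesssim\sqrt{|I|}$.

Group the cells into blocks $0,1,\dots$ of $N$ cells, where $N$ is the power of two in $[\gamma^{-2},2\gamma^{-2})$. Let $\Xi_b\ge0$ be the largest $\xi(I)$ over runs in block $b$, including the empty run. Such a run is a disjoint union of dyadic runs, at most two of each length. A block has $2^j$ dyadic runs of length $N2^{-j}$. By (8),

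$$\|\Xi_b\|\lesssim\sum_{j\ge0}(j+1)\sqrt{N2^{-j}}\lesssim1/\gamma.$$

Given $[t,t']$, shrink it to a run of whole cells if all $\Delta_j\le\alpha$, and otherwise enlarge it to one. This lowers the sum by at most $4M$. If the run is nonempty and meets the blocks $b',\dots,b$, then $\alpha(n-t)\ge MbN$. Let $I_{b'b}$ consist of the blocks strictly between $b'$ and $b$. We obtain

$$H/M\le4+\sup_{b'\le b}Y_{b'b},\qquad Y_{b'b}=\Xi_{b'}+\xi(I_{b'b})+\Xi_b-\gamma bN.$$

For a small absolute constant $c>0$, Hölder's inequality gives

$$Ee^{c\gamma Y_{b'b}}\le2\exp\bigl((30c^2-c)\gamma^2bN\bigr)\le2e^{-cb/2}.$$

The sum over $b'\le b$ is bounded by an absolute constant, which proves the lemma. ∎

We now describe how many packets the accounts need. Decisions do not use the size of the current file. Hence we may construct the system so that each account draws the files credited to it from its own i.i.d. sequence of copies of $S$. These sequences and the initial balances are independent of each other and of all tokens.

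For an account $\sigma$, let $R_\sigma(j)\in\{0,\dots,M-1\}$ be its balance after $j$ charges if it receives the least number of files that makes the balance non-negative. As $j$ increases, this Markov chain moves from $y\ge1$ to $y-1$, and from $0$ to $S-1$. Our choice of initial balance makes it stationary.

Let $T_\sigma(I)$ be the number of charges to $\sigma$ during $I$, and $P_\sigma(I)$ the number of packets credited. Define the *demand*

$$Z_\sigma[t,n]=T_\sigma[t,n]+R_\sigma(T_\sigma[0,n])-R_\sigma(T_\sigma[0,t-1]).$$

It is non-negative and additive over intervals. Since only accounts in debt receive files,

$$P_\sigma[0,n]\le Z_\sigma[0,n],\quad\text{with equality if $\sigma$ is not in debt at the end of slot $n$.} \tag{9}$$

Let $T^g$ and $Z^g$ be the totals over all accounts of class at most $g$. Let $A'_n$ be the number of packets sent to heavy mBSs in slot $n$. For $0\le g\le G$, put

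$$\zeta_g=\alpha'-\nu-\tfrac34\sum_{g<g'\le G}\alpha2^{-g'-9}.$$

Then $0\le\zeta_g\le\alpha$ and $\alpha'-\zeta_g\ge\alpha2^{-g-10}$.

**Lemma 7.** *Each of the sequences $Z^g_n-\zeta_g$, $\ \zeta_G-Z^G_n$ and $\pm(A'_n-\alpha')$ satisfies the hypotheses of Lemma 6.*

*Proof.* The one-sided bounds hold because $Z^g_n$ and $A'_n$ are non-negative. We use $e^y\le1+y+y^2$ for $|y|\le1$. The $A'_n$ are i.i.d. in $[0,M]$ with mean $\alpha'$, which settles the last two sequences.

The increment $Y=R_\sigma(j+l)-R_\sigma(j)$ has mean zero and satisfies $Y\ge-l$ and $|Y|\le M$. Therefore $EY^2\le ME|Y|\le2Ml$. Conditioning on the tokens gives, for $|\theta|\le1/(3M)$,

$$Ee^{\theta Z^g(I)}\le Ee^{\theta'T^g(I)},\qquad\theta'=\theta+2M\theta^2.$$

Here $\theta'$ has the sign of $\theta$, $|\theta'|\le1/M$, and $e^{\theta'}-1\le\theta+5M\theta^2$. It thus suffices to prove

$$\ln Ee^{\theta'T^g(I)}\le(e^{\theta'}-1)\zeta_g|I| \tag{10}$$

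for $0\le\theta'\le1/M$, and also for negative $\theta'$ when $g=G$. If $g=G$, then $T^G(I)$ is a sum of independent Bernoulli variables with total mean $\zeta_G|I|$, so (10) holds for all $\theta'$.

In general, $T^g(I)$ counts all tokens with marks $g'\le g$ and the urgent tokens with marks $g'>g$. For $g'\le g$, the count for mBS $i$ is binomial and obeys (10) with rate $\tau_{ig'}$ in place of $\zeta_g$.

For $g'>g$, fix $i$ and a frame. Let $T$ be the number of tokens with mark $g'$ in the frame, $T_I$ the number of these issued during $I$, and $Y$ the number of the latter that are urgent. Since $Y\le T_I$ and $Y\le(T-5M)^+$,

$$e^{\theta'Y}-1=(e^{\theta'}-1)\sum_{j=0}^{Y-1}e^{\theta'j}\le(e^{\theta'}-1)\,T_I\,e^{(T-1-5M)/M}.$$

Now $T$ is binomial with mean at most $2M$. Writing $T_I$ as a sum of indicators gives

$$E[T_Ie^{(T-1)/M}]\le ET_I\cdot Ee^{T/M}\le e^{2(e-1)}ET_I.$$

Different frames are independent and $e^{2(e-1)-5}<1/4$. So the urgent count obeys (10) with rate $\tau_{ig'}/4$. All these rates add up to $\zeta_g$.

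It remains to multiply the bounds. By [27], the indicators of the outcomes of independent multinomial trials are negatively associated. Consequently, for non-negative non-decreasing functions of disjoint sets of these indicators, the mean of the product is at most the product of the means. Each mini-slot of each mBS is such a trial, and the count for $(i,g')$ uses only the indicators of that mBS and mark. Each count is non-decreasing in them. For the urgent counts this follows from $Y=(T'+T_I-5M)^+-(T'-5M)^+$, where $T'$ counts the tokens of the frame issued before $I$. This proves (10). ∎

Let $W_g(n)$ be the number of consecutive slots $n-1,n-2,\dots$ at whose end some account of class at most $g$ is in debt. Put $W_g(n)=0$ for $n\le0$.

**Lemma 8.** *For $0\le g\le G$, $0<\delta\le1$ and all $n$,*

$$\Big\|\max_{0\le t\le n}\bigl(W_g(t)-\delta(n-t)\bigr)\Big\|\lesssim\frac{4^g}q\ln\frac2\delta.$$

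*Proof.* Let $W=W_g(n)$ and $I=[n-W,n-1]$. Just before $I$, no account of class at most $g$ is in debt. At every decision in $I$, one of them is. Thus these accounts receive all of $A'(I)$, and (9) gives $A'(I)\le Z^g(I)$.

Let $H_1,H_2$ be the variables of Lemma 6 for $Z^g-\zeta_g$ and $\alpha'-A'$, with $\gamma=2^{-g-12}$. Then

$$\alpha2^{-g-10}W\le\bigl(Z^g(I)-\zeta_gW\bigr)+\bigl(\alpha'W-A'(I)\bigr)\le H_1+H_2+2\gamma\alpha W.$$

Hence $\|W_g(n)\|\lesssim4^gM/\alpha\lesssim4^g/q$ for every $n$.

Let $l=\lceil4^g/q\rceil$. Since $W_g$ grows by at most one per slot, the maximum in the statement is at most $l+\sup_{j\ge0}\bigl(W_g(n-(j+1)l)-j\delta l\bigr)$. Apply (8). ∎

**Lemma 9.** *Let $O^i_n$ be the overflow sent to mBS $i$ in slot $n$. Then, for all $n$,*

$$\Big\|\max_{0\le t\le n}\bigl(O^i[t,n]-4\tau_{iG}(n-t)\bigr)\Big\|\lesssim M+w_G\tau_{iG}.$$

*Proof.* Let $O_n=\sum_iO_n^i$. If $O[t,n]>0$, let $t_1$ and $t_2$ be the first and last slots of $[t,n]$ with overflow, and let $I=[t_1+1,t_2]$. No account is in debt at the end of slot $t_1$ or $t_2$. By (9), $O(I)=A'(I)-Z^G(I)$. Since $\alpha'-\zeta_G=\nu$, we get, for every $t$,

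$$O[t,n]\le M+H_3+H_4+2\nu(n-t).$$

Here $H_3,H_4$ are the variables of Lemma 6 for $A'-\alpha'$ and $\zeta_G-Z^G$, with $\gamma=\nu/(2\alpha)$.

Put $\varphi=\tau_{iG}/\nu$. The maximum in the statement is at most

$$\max_t\,(O^i-2\varphi O)[t,n]+2\varphi(M+H_3+H_4).$$

The second term has norm $\lesssim\varphi M\alpha/\nu\lesssim w_G\tau_{iG}$. For the first term, note that overflow destinations do not affect the accounts, so they are independent of the sequence $(O_j)$. Given that sequence, and with $y=O_j/M\in[0,1]$,

$$Ee^{(O^i_j-2\varphi O_j)/M}\le e^{\varphi(e^y-1-2y)}\le1.$$

By Kingman's bound, the first term has norm at most $2M$. ∎

## VIII. Constant Factor Optimality

**Theorem 2.** *For every $(a,x)\in\mathcal P_G$, the policy of Section VI satisfies $\sup_nEh(X^i_n)\lesssim\tilde h(x_i)$ for all $i$ and all $h\in\mathcal C_k$.*

*Proof.* Suppose first that $G=0$ or that $i$ is light. Convexity and (2) give $h(y)\lesssim h(m)(e^{y/(20M)}-1)$ for all $y\ge0$. By Lemma 5, (7) and (P2),

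$$Eh(X^i_n)\lesssim x_ih(m)/m\le\tilde h(x_i).$$

Now let $G\ge1$ and let $i$ be heavy. By (2), $h(y)\le h(x_i)(1+(2y/x_i)^k)$, so it suffices to prove $\|X^i_{n+1}\|\lesssim x_i$. Iterating (1) gives

$$X^i_{n+1}=\max_{0\le t\le n}\Big(\sum_\sigma P_\sigma[t,n]+O^i[t,n]-D^i[t+1,n]\Big),$$

where $\sigma$ ranges over the accounts of mBS $i$.

For $\sigma=(i,g)$, put $Y_g(t)=T_\sigma[t-W_g(t),t+1]$. The account is not in debt just before slot $t-W_g(t)$. By (9),

$$P_\sigma[t,n]\le Z_\sigma[t-W_g(t),n]\le M+Y_g(t)+T_\sigma[t+2,n+1].$$

The sum of $T_\sigma[t+2,n+1]$ over $\sigma$ is the number of marked opportunities of mBS $i$ in slots $t+1,\dots,n$. Let $\Lambda_j$ count its unmarked opportunities in slot $j$. By Lemma 4(b), the number of its accounts is $\lesssim x_i/M$. Hence, for a constant $c$ depending only on $\kappa$, Lemma 4(c) gives

$$\begin{aligned}X^i_{n+1}\le cx_i&+\max_t\bigl(\tfrac12\lambda_i(n-t)-\Lambda[t+1,n]\bigr)+\max_t\bigl(O^i[t,n]-4\tau_{iG}(n-t)\bigr)\\&+\sum_{g\ge1:\,\tau_{ig}>0}\max_t\bigl(Y_g(t)-4^{g-G}\tau_{ig}(n-t)\bigr)+\max_t\bigl(Y_0(t)-\varepsilon_i(n-t)\bigr).\end{aligned} \tag{11}$$

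The $\Lambda_j$ are independent binomials with mean $\lambda_i$, so $Ee^{\lambda_i/2-\Lambda_j}\le1$. Thus the first maximum has norm at most $2$. The second is bounded by Lemma 9.

*Accounts of class $g\ge1$.* At most $5M$ tokens per frame are charged to $(i,g)$, so

$$Y_g(t)\le5M\bigl(2+(W_g(t)+2)\tau_{ig}/M\bigr)\le20M+5\tau_{ig}W_g(t).$$

By Lemma 8 with $\delta=4^{g-G}/5$, the corresponding maximum has norm $\lesssim M+w_g\tau_{ig}$. By Lemma 4(b), these bounds and that of Lemma 9 add up to $\lesssim x_i$.

*The account of class $0$.* Let $\beta=q\ell_i$, so that $\varepsilon_i\le s_i\le\beta$. Put

$$Q(t)=\max_{-1\le t'\le t+1}\bigl(D^i[t',t]-\beta(t-t'+1)\bigr).$$

Then $Y_0(t)\le D^i[t-W_0(t)-1,t]\le Q(t)+\beta(W_0(t)+2)$. By the definition of $\ell_i$,

$$\ln Ee^{D^i_j/\ell_i}\le s_i(e^{1/\ell_i}-1)=q=\beta/\ell_i.$$

Kingman's bound gives $\|Q(t)\|\le2\ell_i$. Also $Q(t)\le Q(t')+\beta(t'-t)$ for $t\le t'$.

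Split the drift $\varepsilon_i$ equally between $Q$ and $\beta W_0$. For $Q$, round $t$ up to the grid $n-j\lceil1/q\rceil$, at a cost of at most $2\ell_i$, and apply (8). For $\beta W_0$, apply Lemma 8 with $\delta=\varepsilon_i/(2\beta)$. The last maximum in (11) then has norm

$$\lesssim\ell_i\ln(4\beta/\varepsilon_i)\le1+\ell_i\ln(4s_i/\varepsilon_i),$$

where we used $\beta/s_i\le1+q/s_i=e^{1/\ell_i}$.

Let $g^*=\min\{G,\lfloor\log_2(s_i/d_i)\rfloor-1\}\ge0$, with $g^*=G$ if $d_i=0$. The definition of $\varepsilon_i$ gives $\varepsilon_i\ge s_i2^{-g^*-7}$, and (P3) gives $x_i\ge\ell_ig^*/2$. By (4) and $x_i\ge m/2$,

$$1+\ell_i\ln(4s_i/\varepsilon_i)\le1+\ell_i(g^*+9)\lesssim x_i.$$

So the right side of (11) has norm $\lesssim x_i$. ∎

We can now state the main result. Let

$$\Phi=\inf_{G\ge0}\ \inf_{(a,x)\in\mathcal P_G}\ \sum_i\tilde h_i(x_i).$$

Section IX shows that $\Phi$ is finite and attained.

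**Theorem 3.** *There is a constant $c=c(\kappa,k)$ such that the following hold for all $K$, $L$, $M$, all rates with $\rho<1$, and all costs $h_1,\dots,h_K\in\mathcal C_k$.*

*(i) $\Phi/c\le J^*\le c\,\Phi$.*

*(ii) The token policy built from any point of objective value at most $2\Phi$ has cost at most $cJ^*$.*

*(iii) For every stable policy $\pi$, there is a token policy under which $\sup_nEh(X^i_n)\le cJ_i(\pi,h)$ for every mBS $i$ and every $h\in\mathcal C_k$.*

*Proof.* Lemma 1 and Theorem 1 give $\Phi\lesssim J(\pi)$ for every policy of finite cost. By Theorem 2, a point of value at most $2\Phi$ yields a policy of cost $\lesssim\Phi$. This proves (i) and (ii). For (iii), apply Theorem 2 to the point that Lemma 1 and Theorem 1 associate with $\pi$. ∎

In particular, take $h(y)=y$. The vector of mean backlogs of any stable policy dominates $x/c$ for some $(a,x)\in\bigcup_G\mathcal P_G$. Conversely, every such point yields a policy whose mean backlogs are at most $cx$.

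## IX. Policy Computation

Only a few values of $G$ need to be examined. Let $G_0=\lceil\log_2(1/(1-\rho))\rceil$, $a_i=\rho s_i$ and $x_i=2m4^{G_0}$. This point lies in $\mathcal P_{G_0}$. Indeed, (P1) follows from $d_i\ge(1-\rho)a_i$, (P2) from $a_i\le m$, (P3) from (4), and (P4) from $a_iw_g\le x_i$. Its objective value is at most $2^{k(2G_0+1)}\sum_ih_i(m)$.

On the other hand, for $G\ge1$, constraint (P4) at $g=G$ forces $\sum_ix_i\ge m2^{G+1}$. The objective on $\mathcal P_G$ is therefore at least $2^{G+1}\min_ih_i(m)$. So $\Phi$ is attained at some

$$G\le k(2G_0+1)+\log_2\frac{\sum_ih_i(m)}{\min_ih_i(m)}.$$

For each such $G$, introduce one variable for each minimum in (P1) and (P4). This gives a convex program with $O(K(G+1))$ variables and linear constraints.

For linear costs it is a linear program. We may replace $\ell_i$ by a rational number in $[\ell_i,2\ell_i]$, which keeps the feasible set inside $\mathcal P_G$ and raises the optimum by a factor of at most two. The construction in Lemma 4 needs only sorting and arithmetic. Hence, for linear costs and rational data, the parameters of a policy satisfying Theorem 3(ii) are computed in time polynomial in the input length.

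## X. Index Based Policies

Call an index *local* if its value at an mBS depends only on the backlog, the rate and the cost of that mBS, on $K$ and $L$, and on the arrival law. The Whittle index is obtained from the decoupled problem of one mBS, so it is local. An index policy selects an mBS of smallest index, with ties broken arbitrarily.

**Theorem 4.** *Let $K=3$, $L=M=1$, $p_0=p_1=1/2$ and $r_1=r_2=r_3=1/4$, so that $\rho=2/3$ and $\kappa=2$. For every local index that is strictly increasing in the backlog, the ratio of the cost of the index policy to $J^*$ is unbounded over the linear costs $(C_1,C_2,C_3)$.*

The idea is to use an expensive third mBS to calibrate the index. This forces the backlog of an mBS of cost $C$ to scale like $C^{-1/2}$, which is too much when a cheaper mBS could hold it.

*Proof.* Write the index as $\psi(y,C)$, and suppose that the ratio is bounded. We use costs $(C_1,C_2,z^2)$, where $C_1,C_2\ge1$ are fixed and the integer $z$ is large.

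*Step 1: consequences of a bounded ratio.* For $G\ge1$ and $\eta=2^{-G-4}$, the point

$$a=(\tfrac14-\eta,\ \tfrac14-\eta,\ 2\eta),\qquad x=(G+2,\ 2^{G+2},\ 10\eta)$$

lies in $\mathcal P_G$. Constraints (P1)–(P3) are immediate, as $\ell_i<1$. In (P4), mBS 2 alone suffices for $g\ge2$, and mBSs 1 and 2 each contribute at least $1/8$ for $g=1$. Choosing $2^G$ within a factor two of $z/\sqrt{C_2}$, Theorem 2 gives $J^*\lesssim z\sqrt{C_2}$ for large $z$.

Let $(X,u)$ be the stationary pair of the index policy constructed in Lemma 1. Then $u$ minimizes the index almost surely. There is a constant $\Theta\ge1$, independent of the costs, such that for large $z$,

$$C_1EX^1+C_2EX^2+z^2EX^3\le\Theta z\sqrt{C_2}. \tag{12}$$

In particular, $a_3\le EX^3\le\Theta\sqrt{C_2}/z$, so $\Pr(u=3)$ and $\Pr(X^3>0)$ tend to zero.

Put $N=X^1+X^2$. For $B=\{1,2\}$, we have $s(B)=\alpha$ and $\iota=a_3$. Lemma 3(ii) with $\delta=24\Theta\sqrt{C_2}/z$ gives $Ee^{-18\delta N}\le1/12$. Therefore

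$$\Pr\bigl(N>z/(432\Theta\sqrt{C_2})\bigr)\ge1-e/12\ge3/4. \tag{13}$$

*Step 2: balance.* Let $0<\gamma\le1$, $b\ge0$ and $Y=\gamma X^2-X^1$. We claim that if $u\ne2$ whenever $Y>b$, then for large $z$,

$$\Pr(Y>b+100)\le1/8. \tag{14}$$

Take $f$ with $f'(y)=\min\{(y-b)^+,100\}$. In one slot, $Y$ changes by at most $2$. On $\{Y>b\}$, its conditional drift is at most $-\frac14+\frac12\mathbf 1\{u=3\}$. Stationarity and Taylor's formula give

$$0\le-\tfrac14Ef'(Y)+50\Pr(u=3)+2.$$

So the probability in (14) is at most $0.08+2\Pr(u=3)$, which proves the claim. It also holds with mBSs 1 and 2 exchanged.

*Step 3: calibration.* Let $t(C,z)=\inf\{y\in\mathbb Z_+:\psi(y,C)>\psi(0,z^2)\}$. We show that, for fixed $C\ge1$ and large $z$,

$$t(C,z)>z/(900\Theta\sqrt C),\qquad t(1,z)\le5\Theta z. \tag{15}$$

For the first bound, use the costs $(C,C,z^2)$. Step 2, applied in both directions with $\gamma=1$ and $b=0$, gives $\Pr(|X^1-X^2|>100)\le1/4$. By (13), with probability at least $1/2-o(1)$ we have both $X^3=0$ and $\min\{X^1,X^2\}\ge z/(900\Theta\sqrt C)$. If the bound failed, then $u=3$ on this event. This is impossible for large $z$.

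For the second bound, use the costs $(1,1,z^2)$ and let $l=\lfloor2\Theta z\rfloor+1$. Suppose that $t(1,z)\ge2l+6$. Then $N\le2l+4$ implies $\psi(X^1,1)<\psi(2l+5,1)\le\psi(0,z^2)$, so $u\ne3$.

Take $f$ with $f'(y)=(l+2-|y-l|)^+$. It is non-decreasing, and constant on $[2l+2,\infty)$. With $\xi=A-D^1-D^2$, it follows that $f(\hat X^1+\hat X^2)\ge f(N+\xi)$ in all states. The variable $\xi\in[-2,1]$ has mean zero. So the conditional mean of $f(N+\xi)-f(N)$ equals $E\xi^2/2$ if $N<l$, and is at least $-E\xi^2/2$ otherwise. Stationarity gives $\Pr(N\ge l)\ge1/2$. Thus $EN\ge l/2>\Theta z$, contrary to (12). Hence $t(1,z)<2l+6\le5\Theta z$ for large $z$.

*Step 4: contradiction.* Fix $C\ge1$, and let (15) hold for $z\ge z_0\ge1$. Put $\gamma=1/(9000\Theta^2\sqrt C)$ and $b=5\Theta z_0\gamma$.

Suppose that $y_1,y_2\in\mathbb Z_+$ satisfy $\gamma y_2-y_1>b$. Then $z'=\lfloor y_2/(5\Theta)\rfloor$ satisfies $z'\ge z_0$ and $z'\ge y_2/(10\Theta)$. By (15), $y_1<t(C,z')$ and $y_2\ge t(1,z')$. Therefore $\psi(y_1,C)<\psi(y_2,1)$.

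So Step 2 applies to the costs $(C,1,z^2)$ with these $\gamma$ and $b$. By (13) and (14), with probability at least $5/8$,

$$2X^1\ge\gamma N-b-100\ge\gamma z/(432\Theta)-b-100.$$

Take expectations, compare with $CEX^1\le\Theta z$ from (12), and let $z\to\infty$. This gives $\sqrt C\le c\,\Theta^4$ with $c$ absolute, which is false for large $C$. ∎

**Remark 3.** In this example, no single mBS can carry all the traffic. Theorem 4 makes no claim about the regime $\min_is_i>\alpha$ analyzed in [1].

## XI. Conclusions and Future Work

We determined, up to a constant factor, the optimal cost and the achievable mean backlogs of user association with unequal convex doubling costs, and gave a token policy that attains them. The factor depends only on $\kappa$ and the doubling exponent. We also showed that no strictly increasing local index has a bounded ratio over all costs and loads.

Our analysis does not cover policies that see the file size before association, and its constant deteriorates when $M/m$ is large or $p_0$ is small. Whether the dependence on $\kappa$ can be removed, and how small the constant can be made, are left open.
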